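# A Converse to Low-Rank Matrix Completion by Counting

Claude

*Autonomous unpublished manuscript*

***Abstract*—A partially observed $d\times N$ matrix $\mathbf X$ may have a rank-$r$ completion even though its own rank is larger. Pimentel-Alarcón and Nowak showed that this almost surely does not happen if $\mathbf X$ is generic and the observed locations satisfy a combinatorial condition. Their proof rests on a characterization of the sampling patterns that allow only finitely many completions.**

In this paper we give a short, elementary proof that uses no theory of completability. A count of parameters yields a polynomial in the observed entries that vanishes on all matrices of rank at most $r$. A translate of this polynomial still vanishes on those matrices, and is nonzero on almost every matrix of each larger rank. The proof also gives a stronger theorem, in which the combinatorial condition is replaced by one inequality on the numbers of samples per column.

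## I. Introduction

Low-rank matrix completion (LRMC) seeks to recover a matrix $\mathbf X$ from its entries on a set of locations $\boldsymbol\Omega$. Its guarantees usually start from the hypothesis that $\mathbf X$ has low rank [1]. With data missing, this hypothesis cannot be checked directly, and a low-rank fit may only reflect a shortage of samples. This led Pimentel-Alarcón and Nowak [2] to the following question.

**Problem 1.** *When does a rank-$r$ completion of the observed entries certify that $\mathbf X$ itself has rank $r$?*

Their answer, restated below as Theorem 1, is proved in two stages. First, the finite completability theorem of [3] and a companion combinatorial lemma are used to show that only finitely many $r$-dimensional subspaces fit the data. Then one more constraint is used to reject each of these subspaces. Ashraphijuo, Wang and Aggarwal [4] extend this approach to other data models, and their argument for matrices also invokes [3]. We know of no earlier proof that avoids finite completability.

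Counting is known to settle a special case. If the observed values are generic among *all* possible values, and there are more than $r(d+N-r)$ of them, then no rank-$r$ completion exists; see [5, Proposition 2.5] and [6, Theorem III.1]. This does not solve Problem 1. When $\mathbf X$ has rank $r+1$, its observed values may themselves be confined to a null set, about which these results say nothing.

We show that one translation closes this gap. The ingredients have a history. Polynomial relations among observed entries are central to the work of Király, Theran and Tomioka [7], and we obtain ours by the textbook count of monomials. The translation is an elementary form of the classical argument, usually attributed to Palatini, that secant varieties grow strictly until they fill their linear span; see [8]. Bernstein, Blekherman and Sinn use the same principle to show that typical completion ranks form an interval [5, Proposition 2.8]. Our contribution is to combine these ideas into a direct proof of the converse, under a weaker hypothesis.

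### Organization of the paper

Section II gives the model and the results. Section III compares the two proofs, and Section IV discusses the sampling that the new condition allows. Section V contains the complete proof and can be read directly after Section II.

## II. Model and main results

Let $\mathbf X$ be a real $d\times N$ matrix, and fix $1\le r\le\min\{d,N\}$. Write $\ell_j$ for the number of locations of $\boldsymbol\Omega$ in column $j$. A matrix *agrees* with $\mathbf X$ on $\boldsymbol\Omega$ if the two coincide at all observed locations. We use the genericity assumption of [2].

> **(A1)** The columns of $\mathbf X$ are independent, and each has a density with respect to Lebesgue measure on a subspace $S^\star\subseteq\mathbb R^d$ of dimension $r^\star$ in general position.

As in [2], general position means that statements hold for $\nu_{\mathrm G}$-almost every $S^\star$, where $\nu_{\mathrm G}$ is the uniform measure on the Grassmannian $\operatorname{Gr}(r^\star,\mathbb R^d)$.

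The sampling condition of [2] concerns a binary *constraint matrix* $\breve{\boldsymbol\Omega}$. Each data column with $\ell_j>r$ contributes $\ell_j-r$ columns to it. Each of these marks the first $r$ observed rows of that data column, together with one of its remaining observed rows.

> **(C1)** The matrix $\breve{\boldsymbol\Omega}$ has $r$ disjoint groups of $d-r$ columns, and one further column. Within each group, any $n\ge1$ columns have at least $n+r$ nonzero rows.

**Theorem 1** (Pimentel-Alarcón and Nowak [2, Theorem 1])**.** *Assume* **A1**, **C1** *and $\operatorname{rank}(\mathbf X)\ge r$. With probability $1$, if some rank-$r$ matrix agrees with $\mathbf X$ on $\boldsymbol\Omega$, then $\operatorname{rank}(\mathbf X)=r$.*

All that we need from **C1** is that $\breve{\boldsymbol\Omega}$ has more than $r(d-r)$ columns:

> **(C0)** $\displaystyle\sum_{j=1}^N\max\{\ell_j-r,\,0\}\ >\ r(d-r).$

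In words, after each column has spent $r$ samples on its own coefficients, the remaining samples outnumber the parameters of an $r$-dimensional subspace. Theorem 1 is a special case of the following result, proved in Section V.

**Theorem 2.** *Assume* **A1** *and* **C0**. *If $r^\star>r$, then with probability $1$ no matrix of rank at most $r$ agrees with $\mathbf X$ on $\boldsymbol\Omega$.*

A standard example (compare [6]) shows that the threshold in **C0** cannot be lowered.

**Example 1.** Let $r<r^\star\le\min\{d,N\}$, and observe exactly the first $r$ columns $\mathbf C$ and the first $r$ rows $\mathbf R$ of $\mathbf X$. The sum in **C0** equals $r(d-r)$. Under **A1**, the top-left $r\times r$ block $\mathbf M$ is almost surely invertible. Then $\mathbf C\mathbf M^{-1}\mathbf R$ has rank $r$ and agrees with $\mathbf X$ on $\boldsymbol\Omega$.

## III. Why is this simpler?

The proof in [2] studies the set of completions, and most of its work lies in the results imported from [3]. It also has two delicate steps. A statement about *almost every* rank-$r$ matrix is applied to a completion that depends on the data. And the test constraint is treated as independent of the candidate subspaces, although both may come from the same data column.

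Our proof needs neither the imported results nor these steps. It fixes one polynomial before the data are drawn, and shows that any completion of rank at most $r$ forces this polynomial to vanish at $\mathbf X$. Beyond linear algebra, it uses Fubini's theorem and two standard facts: the zero set of a nonzero real polynomial is Lebesgue-null, and the span of a standard Gaussian $d\times r^\star$ matrix has law $\nu_{\mathrm G}$.

The only obstacle is that a polynomial vanishing in rank $r$ may also vanish in rank $r+1$. The next example shows how a translation repairs this.

**Example 2.** Take $r=1$ and a fully observed $3\times3$ matrix. The determinant vanishes in rank $1$, but it fails to detect rank $2$. With $\mathbf W=\operatorname{diag}(0,0,1)$,
$$\det(\mathbf X+\mathbf W)=\det\mathbf X+x_{11}x_{22}-x_{12}x_{21}.$$
This translate still vanishes in rank $1$, and it is nonzero on almost every matrix of rank $2$.

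## IV. Certifying the rank in practice

Condition **C0** is checked by adding $N$ integers, with no need to divide the constraints into groups or to test the groups. In particular, Theorem 2 immediately gives the following.

**Corollary 1.** *Assume* **A1**, *and suppose that more than $r(d-r)$ columns have at least $r+1$ observed entries each, in any locations. With probability $1$, if a matrix of rank at most $r$ agrees with $\mathbf X$ on $\boldsymbol\Omega$, then $\operatorname{rank}(\mathbf X)\le r$.*

For comparison, [2, Theorem 2] obtains **C1** with probability at least $1-\epsilon$ when $r\le d/6$, $N>r(d-r)$, and each column has at least $\max\{12(\log(d/\epsilon)+1),\,2r\}$ uniformly random samples. Corollary 1 applies to every such pattern. So certifying the rank requires neither random sampling nor the logarithmic term.

Recovering the missing entries is a separate matter. Unlike **C1**, condition **C0** can hold when an entire row is unobserved. That row cannot be recovered, but the rank can still be certified because $S^\star$ is in general position.

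## V. Proofs

A *polynomial in the observed entries* is a real polynomial function on $\mathbb R^{d\times N}$ that involves only the entries in $\boldsymbol\Omega$. We first find one that vanishes in low rank.

**Lemma 1.** *Under* **C0**, *some nonzero polynomial $P$ in the observed entries vanishes on every matrix of rank at most $r$.*

*Proof.* Let $J=\{j:\ell_j>r\}$, and consider the product
$$\begin{bmatrix}\mathbf I_r\\ \mathbf A\end{bmatrix}\mathbf B, \tag{1}$$
where $\mathbf A$ and $\mathbf B$ are matrices of variables, of sizes $(d-r)\times r$ and $r\times N$. Let $f_1,\dots,f_m$ be its entries at the observed locations in the columns $J$, so that $m=\sum_{j\in J}\ell_j$. These are polynomials of degree at most $2$ in $n=r(d-r)+r|J|$ variables, and **C0** says that $m>n$.

For an integer $D$, the $D^m$ products $f_1^{e_1}\cdots f_m^{e_m}$ with $0\le e_i<D$ have degree less than $2mD$. They therefore lie in a space of dimension at most $(2mD)^n$, and are linearly dependent for large $D$. Such a dependence is a nonzero polynomial $P$ with $P(f_1,\dots,f_m)=0$. As a polynomial in the observed entries, $P$ vanishes on every matrix of the form (1).

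Every matrix of rank at most $r$ is a product $\mathbf V\mathbf B$ with $\mathbf V\in\mathbb R^{d\times r}$. If the top $r\times r$ block $\mathbf V_1$ of $\mathbf V$ is invertible, then $\mathbf V\mathbf B=(\mathbf V\mathbf V_1^{-1})(\mathbf V_1\mathbf B)$ has the form (1). Such $\mathbf V$ are dense, so by continuity $P(\mathbf V\mathbf B)=0$ for all $\mathbf V$. □

We now translate $P$ so that it detects every rank above $r$.

*Proof.* (Theorem 2) Take $P$ from Lemma 1. Among all matrices $\mathbf Z$ with $P(\mathbf Z)\ne0$, fix one of least rank $k$. Then $k\ge r+1$. Writing $\mathbf Z$ as a sum of $k$ rank-one matrices and separating $r+1$ of them, we get
$$\mathbf Z=\mathbf Z_0+\mathbf W,\qquad \operatorname{rank}(\mathbf Z_0)\le r+1,\qquad \operatorname{rank}(\mathbf W)\le k-r-1.$$
Suppose that $\mathbf Y$ has rank at most $r$ and agrees with $\mathbf X$ on $\boldsymbol\Omega$. Then
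$$P(\mathbf X+\mathbf W)=P(\mathbf Y+\mathbf W)=0. \tag{2}$$
The first equality holds because $P$ involves only observed entries, and the second because $\operatorname{rank}(\mathbf Y+\mathbf W)<k$.

It remains to show that $P(\mathbf X+\mathbf W)\neq0$ almost surely. For $\mathbf U\in\mathbb R^{d\times r^\star}$ and $\boldsymbol\Theta\in\mathbb R^{r^\star\times N}$, put
$$g(\mathbf U,\boldsymbol\Theta)=P(\mathbf U\boldsymbol\Theta+\mathbf W).$$
Since $r^\star\ge r+1$, we can choose $\mathbf U\boldsymbol\Theta=\mathbf Z_0$, where $g$ takes the value $P(\mathbf Z)\ne0$. So $g$ is a nonzero polynomial, and its zero set is null.

By Fubini's theorem, almost every $\mathbf U$ has rank $r^\star$ and satisfies $g(\mathbf U,\boldsymbol\Theta)\ne0$ for almost every $\boldsymbol\Theta$. The span of a standard Gaussian $\mathbf U$ has law $\nu_{\mathrm G}$, so $\nu_{\mathrm G}$-almost every $S^\star$ has such a basis $\mathbf U$. In that basis, **A1** gives $\mathbf X=\mathbf U\boldsymbol\Theta$, where $\boldsymbol\Theta$ has a density. Hence $P(\mathbf X+\mathbf W)\ne0$ with probability $1$, and then (2) rules out every $\mathbf Y$. □

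*Proof.* (Theorem 1) The sum in **C0** is the number of columns of $\breve{\boldsymbol\Omega}$, which under **C1** is at least $r(d-r)+1$. So **C0** holds. If $r^\star>r$, then by Theorem 2 there is almost surely no rank-$r$ completion. If $r^\star\le r$, then $r\le\operatorname{rank}(\mathbf X)\le r^\star\le r$. □

## VI. Conclusions

The converse to LRMC of Pimentel-Alarcón and Nowak follows from a count of parameters and the subadditivity of rank, without any appeal to finite completability. For generic data, a rank-$r$ completion certifies $\operatorname{rank}(\mathbf X)\le r$ as soon as the samples beyond the first $r$ in each column number more than $r(d-r)$, wherever they lie.
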